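# Sharp Bias and Mean Square Error of Annealed Stochastic Gradient Thermostats at a Constant Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Santa (Chen et al., 2016) minimizes a non-convex function by annealing a preconditioned stochastic gradient thermostat. Its bias and mean square error (MSE) bounds rest on an assumption about a Poisson equation, and they do not vanish at a fixed step size $h$. We add a restart safeguard and prove two-sided bounds without that assumption, for every monotone cooling schedule. To leading order, the bias and the root MSE both equal $d/2$ times the average temperature, where $d$ is the dimension. The additive error $h^2$ becomes a relative error, and we identify the optimal exponent in the mixing term. Under logarithmic cooling and logarithmically growing minibatches, Santa therefore reaches the global minimum at a *constant* step size. The exponent of its failure probability, counted in iterations, exceeds those known for Langevin annealing with decreasing steps.

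## 1 Introduction

A sampler becomes an optimizer when its temperature is lowered slowly. Chen et al. (2016) applied this principle to stochastic gradient Markov chain Monte Carlo (SG-MCMC). Their algorithm, Santa, combines a preconditioner with a learned friction in each coordinate.

Let $\hat U=\frac1L\sum_{k=1}^LU(\theta_k)$ be the average objective along $L$ iterations, and let $\bar U=\min U$. For step size $h$ and inverse temperatures $\beta_k$, their main theorem states that

$$
|\mathbb E\hat U-\bar U|\le \frac CL\sum_{k}\int e^{-\beta_k(U-\bar U)}d\theta+D\Big(\frac1{Lh}+\frac1L\sum_k\|\mathbb E\Delta V_k\|+h^2\Big),\tag{1}
$$

where $\Delta V_k$ measures gradient errors. A similar bound is given for the MSE.

This result has three limitations. First, it assumes a regular solution of $\mathcal L\psi=U-\bar U$, where $\mathcal L$ is the generator. The right side has positive mean under the invariant law, so there is no solution in the $L^1$ domain of $\mathcal L$. Second, the dependence of $D$ on the temperature is unspecified, so (1) does not say which schedules succeed. Third, the term $h^2$ remains however long the algorithm runs.

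We address all three. Theorem 3 gives, with exponential tails,

$$
\hat U-\bar U=\frac1L\sum_{k=1}^L\frac{d/2+O(h^2+\beta_k^{-1/2})}{\beta_k}+O\Big(\frac{e^{(E_*+\delta)\beta_L}}{Lh}\Big).
$$

Here $E_*$ is the critical depth of $U$, and the constants do not depend on $h$, $L$ or the schedule. Proposition 4 shows that $E_*$ cannot be lowered. Corollary 5 gives global convergence at a fixed step size, with a rate for the last iterate.

We use explicit conditions on $U$ and on the gradient noise, and we take the scale of the injected noise to be a constant. In place of the moment bounds assumed by Chen et al., we restart the algorithm if it leaves a large ball. Under logarithmic cooling from a low enough temperature, a restart ever occurs only with small probability. Our constants are not explicit in the dimension.

## 2 Preliminaries

Products, quotients and functions of vectors are taken element-wise, and a scalar added to a vector is added to each entry. The inner product is $x\cdot y$ and the Euclidean norm is $|x|$. We normalize $\bar U=0$.

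**Assumption 1.** $U\in C^3(\mathbb R^d)$ tends to infinity at infinity. Its set $\mathcal C$ of critical points is finite, and $\nabla^2U$ is positive definite on the set $\mathcal M$ of global minimizers.

Other critical points may be degenerate, and no global Lipschitz condition is imposed. Let $\Phi(b,c)$ be the infimum, over paths from $b$ to $c$, of the maximum of $U$ on the path. The critical depth is

$$
E_*=\max_{b\in\mathcal C}\ \min_{c\in\mathcal M}\ \big(\Phi(b,c)-U(b)\big).
$$

Its role in annealing goes back to Hajek (1988) and Holley et al. (1989). Journel and Monmarché (2022) treat the kinetic Langevin diffusion.

Existing convergence proofs for discretized Langevin annealing use vanishing steps (Gelfand and Mitter, 1991; Tang and Zhou, 2021; Bras and Pagès, 2021). Take temperature $E/\log t$ and a unique global minimizer, and put $r=\min\{u/E,(1-E_*/E)/2\}$. Up to arbitrarily small losses, the known decay exponents of $\mathbb P(U(\theta_L)>u)$ in the iteration count $L$ are:

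- $2r/3$ for a kinetic scheme (He et al., 2022);
- $4r/(5+E_*/E)$ for a third-order scheme (Wang and Zhu, 2026a);
- $u/(E(1+a))$ for an implicit overdamped scheme with steps $t^{-a}$, $a>0$, under a within-well Poincaré condition (Wang and Zhu, 2026b).

These three results use exact gradients. The last paper also finds the leading term of the mean loss, and it allows singular minima, which we do not.

Thermostats for noisy gradients are due to Jones and Leimkuhler (2011) and Ding et al. (2014). At a fixed temperature, Chen et al. (2015) analyze their discretization, and Leimkuhler et al. (2020) and Delande (2024) their relaxation. We know of no annealing theorem for them other than (1).

Our proofs use several established tools. We reduce the dynamics to transitions between equilibria as in Freidlin and Wentzell (1984), and balance flows across cuts as in Connors and Kumar (1989). We compare processes by Girsanov's theorem (see Raginsky et al., 2017), using a feedback shift as in Hairer (2002). We also use the forward–backward decomposition of Lyons and Zheng (1988) and the John–Nirenberg argument (Garsia, 1973).

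## 3 The Santa Algorithm with a Safeguard

The state is $z_k=(\theta_k,p_k,\xi_k)\in\mathbb R^{3d}$. Fix $\gamma>0$ and a deterministic schedule $0<\beta_1\le\beta_2\le\cdots$, and put $\epsilon_k=1/\beta_k$. Let $f_k=\nabla U(\theta_k)+\nu_k$ be the stochastic gradient. Let $\zeta_k$ be standard normal, independent of $\nu_k$ and of the past. One iteration computes the proposal $z_{k+1}^+=(\theta^+,p^+,\xi^+)$ by

$$
\begin{aligned}
a_k&=\exp\!\big(-\tfrac h2\big[\xi_k+\tfrac h2(p_k^2-\epsilon_k)\big]\big),\\
p^+&=a_k^2p_k+a_k\big(-hg_kf_k+\sqrt{2\gamma h\epsilon_k}\,\zeta_k\big),\\
\xi^+&=\xi_k+\tfrac h2\big(p_k^2+(p^+)^2\big)-h\epsilon_k,\\
\theta^+&=\theta_k+\tfrac h2g_k(p_k+p^+).
\end{aligned}\tag{2}
$$

This is the symmetric splitting exploration step of Chen et al. (2016, Algorithms 3–4), with their $(\eta,u,\alpha)$ equal to $(h^2,hp,h\xi)$. The factor multiplying the injected variance is the constant $\gamma$, an option they mention. We allow two preconditioners.

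- **(P1) A diagonal metric.** Here $g_k=G(\theta_k)$, with $G:\mathbb R^d\to(0,\infty)^d$ locally Lipschitz.
- **(P2) RMSprop.** Here $g_k=(\lambda+\sqrt{v_k})^{-1/2}$, where $v_k=\sigma v_{k-1}+(1-\sigma)f_k^2/N^2$, $v_0=0$, $\sigma\in[0,1)$ and $\lambda,N>0$. In this case we define $G_i=(\lambda+|\partial_iU|/N)^{-1/2}$.

**The safeguard.** Fix the initial state $z_1=z_{\rm in}$, and let $\mathbb B$ be the closed ball of radius $R$ about $(0,0,\gamma)$. We set $z_{k+1}=z_{k+1}^+$ if this point is in $\mathbb B$. Otherwise we *restart*, setting $z_{k+1}=z_{\rm in}$ and leaving the schedule and $v_k$ unchanged. Define

$$
H(z)=U(\theta)+\tfrac12|p|^2+\tfrac12|\xi-\gamma|^2,\qquad E_R=\inf_{z\notin\mathbb B}H(z),\qquad E_0=\max\Big\{H(z_{\rm in}),\max_{b,c\in\mathcal C}\Phi(b,c)\Big\}.
$$

We require $E_R>E_0$, which holds for every sufficiently large $R$.

**Assumption 2.** Given any history $\mathcal F_k$ up to $z_k$, the gradient noise satisfies $\mathbb E[e^{v\cdot\nu_k}\mid\mathcal F_k]\le e^{s_k^2|v|^2/2}$ for all $v$, with deterministic $s_k$. In case (P2), also $|\nu_k|\le K_0$ and $s_k^2\beta_k\le K_0$ for a constant $K_0$.

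We call the run *$\kappa$-admissible* if $h\le\kappa$ and $hs_k^2\beta_k\le\kappa$ at every iteration.

**Practical considerations.** For a finite sum of smooth losses, Hoeffding's lemma gives $s_k^2\le C/b_k$ on $\mathbb B$, where $b_k$ is the minibatch size. Thus $b_k\propto\beta_k$ is enough in both cases once $h$ is small. In case (P1), a fixed minibatch is also allowed if $h\beta_L$ is small.

## 4 Theoretical Foundation

Assumptions 1 and 2 hold throughout. All proofs are in the Supplementary Material.

### 4.1 The reference diffusion

Fix $\epsilon=1/\beta\le1$. To define the diffusion, we modify $U$ and $G$ on $\{|\theta|>R+2\}$. We make $U$ nonnegative and quadratic at infinity, and $G$ Lipschitz and bounded between positive constants. The algorithm is unaffected, and $\mathcal C$, $\Phi$ and $E_R$ keep their original meaning.

Mollifying gives a smooth $G_\epsilon$ with $|G_\epsilon-G|\le C\epsilon$ and $|\nabla G_\epsilon|\le C$. Write $\partial G_\epsilon=(\partial_iG_{\epsilon,i})_i$ and $F(z)=-G_\epsilon\nabla U-\xi p+\epsilon\,\partial G_\epsilon$. Let $Z=(X,P,\Xi)$ solve

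$$
dX=G_\epsilon(X)P\,dt,\qquad dP=F(Z)\,dt+\sqrt{2\gamma\epsilon}\,dW,\qquad d\Xi=(P^2-\epsilon)\,dt.\tag{3}
$$

Let $\tau$ be its exit time from the open ball of radius $R+1$ about $(0,0,\gamma)$. Put $\mu(dz)=e^{-\beta H(z)}dz$ and $\mathbb P_\mu=\int\mathbb P_z\,\mu(dz)$. These measures are not normalized, and their mass is bounded uniformly in $\beta$.

The invariance in the next lemma is Lemma 1 of Chen et al. (2016).

**Lemma 1.** *The diffusion (3) does not explode and leaves $\mu$ invariant. Let $\iota(\theta,p,\xi)=(\theta,-p,2\gamma-\xi)$. Under $\mathbb P_\mu$, the paths $(Z_s)_{s\le t}$ and $(\iota Z_{t-s})_{s\le t}$ have the same law.*

### 4.2 Comparison at a constant step size

The thermostat relaxes on the time scale $\beta$, so we must compare (2) with (3) over times $T\beta$. The usual discretization bounds deteriorate on this scale. However, the last equation of (3) gives

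$$
\int_0^{\tau\wedge T\beta}|P_t|^2dt\le C+dT.\tag{4}
$$

The total kinetic action is thus bounded independently of the temperature. This leads to the main technical result.

**Lemma 2.** *Let $T,M\ge1$ and $0<\varrho<1/4$. There is $\kappa>0$ with the following property. Fix an iteration of a $\kappa$-admissible run and any history up to it, and renumber that iteration $0$. Suppose that $\beta\ge1/\kappa$, that $\beta_k\in[\beta,\beta+1]$ for $k\ge0$, and that $|Z_0-z_0|\le\kappa$.*

*Then $Z$ and $(z_k)$ can be realized on one space with two probability measures. Under $\mathbb P$, $Z$ solves (3). Under $\mathbb Q$, $(z_k)$ is the algorithm. There is an event $\Omega$ with $\mathbb P(\Omega^c)+\mathbb Q(\Omega^c)\le e^{-M\beta}$ on which*

$$
\big|\log(d\mathbb Q/d\mathbb P)\big|\le\varrho\beta,\qquad \tau>kh,\qquad |z_k^+-Z_{kh}|\le\varrho
$$

*for all $1\le k\le T\beta/h$ up to and including the first restart.*

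### 4.3 Convergence properties

Define

$$
\bar\epsilon_L=\frac1L\sum_{k=1}^L\frac1{\beta_k},\qquad 
\mathcal R_L=\frac1L\sum_{k=1}^L\Big(\frac{h^2}{\beta_k}+\frac1{\beta_k^{3/2}}\Big)+\frac{e^{(E_*+\delta)\beta_L}}{Lh}.
$$

**Theorem 3.** *For every $\delta>0$ there are $\kappa,C>0$, independent of $h$, $L$ and the schedule, such that every $\kappa$-admissible run satisfies*

$$
\begin{aligned}
\text{Bias:}\quad&\big|\mathbb E\hat U-\tfrac d2\bar\epsilon_L\big|\le C\mathcal R_L,\\
\text{MSE:}\quad&\big|(\mathbb E\hat U^2)^{1/2}-\tfrac d2\bar\epsilon_L\big|\le C\mathcal R_L,\\
\text{Tails:}\quad&\mathbb P\big(|\hat U-\tfrac d2\bar\epsilon_L|>Cj\mathcal R_L\big)\le2^{-j},\qquad j=1,2,\dots
\end{aligned}
$$

The leading term depends neither on the preconditioner nor on the gradient noise. It has order $1/\beta$ in every dimension, whereas the integral in (1) has order $\beta^{-d/2}$. The next result shows that the exponent in the mixing term is optimal.

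**Proposition 4.** *Suppose $E_*>0$, and let $c\in\mathcal C$ attain the maximum defining $E_*$, so that $U(c)>0$. Take $z_{\rm in}=(c,0,\gamma)$. For every $\delta>0$ there is $\kappa>0$ such that every $\kappa$-admissible run with $\beta_k\equiv\beta\ge1/\kappa$ satisfies*

$$
\mathbb P\big(\hat U<U(c)\big)\le(1+Lh)\,e^{-(E_*-\delta)\beta}.
$$

**Corollary 5.** *Let $E>E_*$ and $0<\delta<E-E_*$. There are $\kappa,C>0$ such that every $\kappa$-admissible run with $\beta_k=E^{-1}\log(t_0+kh)$, $t_0>1$, has the following properties.*

*(a) $\hat U\to0$ almost surely, and $\limsup_{L\to\infty}\mathbb E(\beta_L\hat U-d/2)^2\le Ch^4$.*

*(b) If $0<u\le E_R$ and $Lh\ge t_0$, then $\mathbb P(U(\theta_L)\ge u)\le C(Lh)^{-(u-\delta)/E}$.*

*(c) If $E_R\ge E_0+3E$, then with probability at least $1-C/t_0$ the run coincides forever with Santa without the safeguard.*

Since $h$ is fixed, (b) is a rate in the iteration count. For small $\delta$, its exponent exceeds each of those listed in Section 2. Minibatches of logarithmic size do not change this exponent when cost is measured in gradient evaluations.

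## 5 Conclusions

We have determined the leading bias and MSE of Santa's exploration stage and the exponential scale of its mixing term. A sufficiently small constant step size causes only a relative error and does not prevent global convergence. We have not treated the refinement stage, state-dependent injected noise, or infinite runs in which both the step size and the minibatch size stay fixed.

# Supplementary Material

## A Conventions and Proof of Lemma 1

Positive constants $C,c_0$ may change from line to line. They never depend on $h$, $\beta$, the schedule or the history. We write $\hat c=(c,0,\gamma)$, $E_1=(E_0+E_R)/2$ and $Y(z)=|p|+|\nabla U(\theta)|$.

We use two standard exponential inequalities. If $N_t$ is a continuous local martingale starting at $0$ and $l,x>0$, then with probability at least $1-e^{-x}$,

$$
N_t\le l\langle N\rangle_t/2+x/l\quad\text{for all }t.\tag{5}
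$$

This also holds for $\sum_{k<n}e_k\cdot\omega_k$, with bracket $s^2\sum_{k<n}|e_k|^2$, if $e_k$ is predictable and $\omega_k$ is conditionally sub-Gaussian with variance proxy $s^2$. Next, if $\mathbb E[e^{V_k}\mid\text{past}]\le e^b$, then with probability at least $1-e^{-x}$,

$$
\textstyle\sum_{k<n}V_k\le nb+x.\tag{6}
$$

In particular, $\sum_{k<n}|\omega_k|^2\le Cs^2(n+x)$ with that probability.

**The preconditioner.** In case (P1) put $D_k=0$. In case (P2) let $D_k$ be $|\nu_k|$ plus the norm of the vector $(\sqrt{v_{k,i}}-|\partial_iU(\theta_k)|/N)_i$. In both cases

$$
D_k\le C,\qquad |g_k-G(\theta_k)|\le CD_k,\qquad |(g_k-G(\theta_k))\nu_k|\le CD_k^2.
$$

In case (P2), the triangle inequality in $\mathbb R^2$ gives $D_k\le\sqrt\sigma D_{k-1}+C|\theta_k-\theta_{k-1}|+C|\nu_k|$. By convexity, over any interval of iterations without a restart,

$$
\textstyle\sum D_k^4\le C\big(1+h^4\sum|p_k|^4+\sum|\nu_k|^4\big).\tag{7}
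$$

**Proof of Lemma 1.** Split the generator as $\mathcal L=\mathcal A+\mathcal O$, where $\mathcal O=\gamma(\epsilon\Delta_p-p\cdot\nabla_p)$ and $\mathcal A=\mathbf b\cdot\nabla$ with

$$
\mathbf b=\big(G_\epsilon p,\ -G_\epsilon\nabla U+\epsilon\,\partial G_\epsilon-(\xi-\gamma)p,\ p^2-\epsilon\big).
$$

Direct calculation gives

$$
\mathbf b\cdot\nabla H=\epsilon\operatorname{div}\mathbf b=\epsilon\Big(p\cdot\partial G_\epsilon-\sum_i(\xi_i-\gamma)\Big).
$$

Hence $|\mathcal AH|$ and $\mathcal LH$ are at most $C(1+H)$, so neither the flow of $\mathbf b$ nor the diffusion explodes. The same identity shows that the flow preserves $\mu$. Since $\mathbf b\circ\iota=-(D\iota)\mathbf b$, the flow is reversed by $\iota$.

The semigroup of $\mathcal O$ is $\mu$-symmetric and commutes with $\iota$. A symmetric composition of the two evolutions therefore has both claimed properties. These compositions converge in law to (3) as their step tends to zero, because the coefficients are locally Lipschitz and there is no explosion. ∎

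## B Estimates for the Diffusion

**Lemma 6.** *Each statement holds for all sufficiently large $\beta$, uniformly in $\Delta$ and in the points involved.*

*(a) Let $T,M\ge1$ and $\Delta\in(0,2]$. Let $\mathrm{osc}_j$ be the oscillation on $[j\Delta,(j+1)\Delta]$ of $Z$ stopped at $\tau\wedge T\beta$. From any initial point, with probability at least $1-2e^{-M\beta}$,*

$$
\int_0^{\tau\wedge T\beta}Y(Z_t)^2dt+\sum_j\mathrm{osc}_j^2\le C(T+M),
$$

*where $C$ does not depend on $T$ or $M$.*

*(b) For $T\ge1$, $\delta>0$ and $a\le E_R$, we have $\mathbb P_\mu\big(\sup_{t\le\tau\wedge T\beta}H(Z_t)\ge a\big)\le e^{-\beta(a-\delta)}$.*

*(c) For every $r>0$ and $M\ge1$ there is $T\ge1$ such that, for $J=\lceil T\beta\rceil$ and $\Delta\in[1,2]$,*

$$
\mathbb P_\mu\big(\tau>J\Delta,\ |Z_{j\Delta}-\hat c|\ge r\text{ for all }c\in\mathcal C,\ 1\le j\le J\big)\le e^{-M\beta}.
$$

*(d) There is $C$ such that the following holds for all small $r$ and all $\varrho>0$. If $c\in\mathcal C$, $z,z'\in B(\hat c,r)$ and $\Delta\in[1,2]$, then for some integer $j\le\beta$,*

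$$
\mathbb P_z\Big(|Z_{j\Delta}-z'|<\varrho,\ \sup_{t\le j\Delta}H(Z_t)<E_1\Big)\ge e^{-Cr\beta}.
$$

**Proof of (a).** Before $\tau$, Itô's formula gives

$$
d(P\cdot\nabla U(X))\le(-c_0|\nabla U|^2+C|P|^2+C\epsilon)\,dt+dN,\qquad d\langle N\rangle=2\gamma\epsilon|\nabla U|^2dt.
$$

Use (4), and apply (5) with $l=c_0\beta/(2\gamma)$ and $x=M\beta$. This bounds the integral of $Y^2$.

The drift of $Z$ is at most $C(Y+\epsilon)$. Hence $\mathrm{osc}_j^2$ is at most $C\Delta\int(Y^2+\epsilon^2)dt+C\epsilon\sup|W_t-W_{j\Delta}|^2$, where the integral and supremum are over the stopped $j$th interval. By (6), the suprema sum to at most $C\Delta(T\beta/\Delta+1+M\beta)$ with probability at least $1-e^{-M\beta}$.

**Proof of (b).** We have $\mu(H\ge a')\le Ce^{-\beta a'}$ for $a'\le E_R$. Apply this with $a'=a-\delta/2$ at the $O(T\beta^2)$ points of a time grid of mesh $\epsilon$. Before $\tau$, the probability that $H$ moves by $\delta/2$ within a given grid interval is at most $Ce^{-c_0\delta^2\beta^2}$. A union bound finishes the proof.

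**Proof of (c).** Put $t_1=J\Delta\le4T\beta$. Let $\varphi$ be $C^2$, with $|\nabla_p\varphi|\le CY$ on the ball defining $\tau$. Apply Itô's formula to $\varphi(Z_t)$. By Lemma 1, we may also apply it to $\varphi\circ\iota$ along the reversed process. Adding the two identities gives

$$
2\int_0^{t_1}\mathcal O\varphi(Z_t)\,dt=-N_{t_1}-\widetilde N_{t_1}.
$$

Here $N$ and $\widetilde N$ are local martingales in the forward and reversed filtrations. Both have terminal bracket $2\gamma\epsilon\int_0^{t_1}|\nabla_p\varphi|^2(Z_t)dt$. By (a) and (5), on $\{\tau>t_1\}$ and outside a set of $\mathbb P_\mu$-measure $Ce^{-(M+1)\beta}$,

$$
|N_{t_1}|+|\widetilde N_{t_1}|\le C\sqrt{M(T+M)}.
$$

For $\varphi$ bounded on the ball uniformly in $\beta$, this bound therefore also holds for $|\int\mathcal O\varphi\,dt|$ and $|\int\mathcal L\varphi\,dt|$.

Now put $\eta=\xi-\gamma$ and

$$
\phi=\frac12\sum_i\eta_ip_i^2,\qquad \psi=\frac1\gamma\sum_i\Big(\eta_iG_{\epsilon,i}\,\partial_iU\,p_i+\frac12\eta_i^2p_i^2-\frac18p_i^4\Big).
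$$

We have $\mathcal Op_i=-\gamma p_i$, $\mathcal Op_i^2=-2\gamma(p_i^2-\epsilon)$ and $\mathcal Op_i^4=-4\gamma(p_i^4-3\epsilon p_i^2)$. These give

$$
\epsilon|\eta|^2=\mathcal O(\psi+\phi)-\mathcal L\phi+\epsilon|p|^2+\epsilon\,(\eta p)\cdot\partial G_\epsilon .
$$

By (4) and Cauchy–Schwarz, the last two terms integrate to $O(T\sqrt\epsilon)$. Using the oscillation bound in (a) to pass from integrals to sums, we get

$$
\frac1J\sum_{j=1}^J\big(Y^2+|\eta|^2\big)(Z_{j\Delta})\le \frac{C\sqrt{M(T+M)}}T+o(1)\qquad(\beta\to\infty).
$$

By compactness, $Y^2+|\eta|^2$ has a positive lower bound on the part of the ball at distance at least $r$ from every $\hat c$. It remains to choose $T$ large.

**Proof of (d).** Suppose that, after adding an adapted drift $w$ to $dP$, an event has probability at least $1/2$, and that $\int|w|^2dt\le Cr$ on it. Stop the drift when it has used this budget. Girsanov's theorem and Cauchy–Schwarz show that the original probability is at least $\frac14e^{-Cr\beta/(2\gamma)}$. We apply this in two phases and combine them by the Markov property.

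*Lowering the thermostat.* Let $t$ be a multiple of $\Delta$ with $\epsilon t\in[4r,5r]$. Choose $w$ so that $S=P+X-c$ solves $dS=-\Lambda S\,dt+\sqrt{2\gamma\epsilon}\,dW$, with $\Lambda\ge1$. Then $\dot X=G_\epsilon(X)(S-(X-c))$. Consequently,

$$
\sup|X-c|\le C(r+\sup|S|),\qquad\int_0^t(|X-c|^2+|P|^2)\le C\Big(r^2+\int_0^t|S|^2\Big).
$$

We have $\sup_{[0,t]}|S|\le Cr$ with probability tending to one, and $\mathbb E\int_0^t|S|^2\le C(r^2+r/\Lambda)$. Fix $\Lambda$ large and then take $r$ small. With probability at least $1/2$, we then have $\int_0^t(|X-c|^2+|P|^2)\le r$, and $Z$ stays within $Cr$ of $\hat c$.

On this event $|w|\le C(|P|+|X-c|+\epsilon)$, so $\int|w|^2\le Cr$. Moreover, $\xi_i'-\Xi_{t,i}\in[r,7r]$ for every $i$.

*Reaching the target.* Take the state at the end of the first phase as a new initial state. On $[0,\Delta]$, let $x^0$ be the cubic curve whose endpoint values and velocities are the values of $\theta$ and $G_\epsilon(\theta)p$ at this state and at $z'$. Fix a nonzero smooth function $b$ supported in $(0,1)$. For $l\in[0,C'\sqrt r]^d$, put $x=x^0+bl$ and $p=\dot x/G_\epsilon(x)$.

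If $l_i=0$, then $\int p_i^2\le Cr^2<r$. If $l_i=C'\sqrt r$ and $C'$ is large, then $\int p_i^2>7r$. Both statements hold whatever the other entries of $l$ are. The Poincaré–Miranda theorem gives an $l$ for which $\dot\xi=p^2$ ends exactly at $\xi'$.

Use the deterministic drift $w=\dot p+G_\epsilon(x)\nabla U(x)+\xi p$, which is $O(\sqrt r)$. By Gronwall's inequality, the controlled diffusion follows $(x,p,\xi)$ to any fixed accuracy with probability tending to one, uniformly in the endpoints. This path stays within $C\sqrt r$ of $\hat c$, where $H<E_1$. ∎

## C Proof of Lemma 2

Constants in this section may depend on $T$ and $M$, but not on $\kappa$.

**Construction.** Under $\mathbb P$, let $W$ drive $Z$, and put $\Delta W_k=W_{(k+1)h}-W_{kh}$. Draw $\nu_k$ from its prescribed conditional law given the algorithm's history, using randomness independent of $W$. Run the algorithm with $\zeta_k=\Delta W_k/\sqrt h+\chi_k$, where the shift $\chi_k$ is defined as follows. For constants $\Lambda_1,\Lambda_2$ chosen below, put

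$$
\begin{gathered}
x_k=\theta_k-X_{kh},\qquad y_k=p_k-P_{kh},\qquad e_k=y_k+\Lambda_1x_k,\\
F_k=h^{-1}(a_k^2-1)p_k-a_kg_k\nabla U(\theta_k)-a_k(g_k-G(\theta_k))\nu_k,\\
w_k=F(Z_{kh})-F_k-\Lambda_2e_k,\qquad \chi_k=\frac{hw_k}{a_k\sqrt{2\gamma h\epsilon_k}}.
\end{gathered}
$$

Switch the shift off permanently after time $T\beta$, or as soon as using it would make $\sum|\chi_k|^2$ exceed $\kappa^{1/4}\beta$. Define

$$
\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(-\sum_k\chi_k\cdot\Delta W_k/\sqrt h-\frac12\sum_k|\chi_k|^2\Big).
$$

The shift $\chi_k$ is determined before $\Delta W_k$ is revealed. Under $\mathbb Q$, therefore, $\zeta_k$ is standard normal given the past and $\nu_k$, and the conditional law of $\nu_k$ is unchanged. Thus $(z_k)$ is the algorithm under $\mathbb Q$.

While the shift is on, the proposed momentum is

$$
p_k+hF(Z_{kh})-h\Lambda_2e_k+\sqrt{2\gamma\epsilon}\,\Delta W_k+\omega_k,\tag{8}
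$$

where $\omega_k=\sqrt{2\gamma}(a_k\sqrt{\epsilon_k}-\sqrt\epsilon)\Delta W_k-ha_kG(\theta_k)\nu_k$. Since $a_k=1+O(h)$ and $|\epsilon_k-\epsilon|\le\epsilon^2$, the variable $\omega_k$ is conditionally sub-Gaussian under $\mathbb P$, with variance proxy $C\kappa h\epsilon$.

**A good event.** Write $\|v\|^2=h\sum_{k<n}|v_k|^2$ and $Y_k=Y(Z_{kh})$, and use Lemma 6(a) with $\Delta=h$. Outside a set of $\mathbb P$-probability $Ce^{-(M+2)\beta}$, we have $\max_k\mathrm{osc}_k\le1/2$ and, whenever $nh\le\tau\wedge T\beta$,

$$
\|Y\|\le C,\qquad\|\mathrm{osc}\|^2\le Ch,\qquad\sum_{k<n}|\omega_k|^2\le C\kappa,\qquad2\sum_{k<n}e_k\cdot\omega_k\le\|e\|^2+C\kappa.\tag{9}
$$

The maximum is controlled by a Gaussian union bound, with failure probability $C(\beta/h)e^{-c_0\beta/h}$. The last two inequalities follow from (6) and (5).

In case (P2) we also require $h\sum_{k<n}|\nu_k|^4\le C\kappa$. This follows from (6), because for small $c_0$,

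$$
\mathbb E\big[e^{c_0\beta|\nu_k|^4}\mid\text{past}\big]\le1+c_0\beta\,\mathbb E\big[|\nu_k|^4e^{c_0K_0^2\beta|\nu_k|^2}\mid\text{past}\big]\le1+C\epsilon.
$$

**Induction on the good event.** Let $n\le T\beta/h$ be no later than the first restart. Suppose that for all $k<n$ the shift is on, $\tau>kh$ and $|z_k-Z_{kh}|\le\varrho$. The oscillation bound then gives $\tau>nh$. In this step, quantities with index $n$ refer to the proposal.

Summing the thermostat update in (2) gives $\|p\|\le C$. Hence (7) gives $\|D^2\|\le C\kappa^{1/2}$. For any sequence $v_k$ bounded by $C$, Cauchy–Schwarz then yields

$$
\|Dv\|\le C\kappa^{1/4}\|v\|^{1/2}.\tag{10}
$$

The constant sequence $\epsilon$ has $\|\epsilon\|^2\le T\epsilon$.

Subtracting (3) from (2) and (8) gives

$$
x_{k+1}=x_k+h\alpha_k+h\rho_k,\qquad y_{k+1}=y_k-h\Lambda_2e_k+\omega_k+h\rho_k',
$$

where $\alpha_k=G(\theta_k)(e_k-\Lambda_1x_k)+(G(\theta_k)-G(X_{kh}))P_{kh}$ and

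$$
|\rho_k'|\le C(\mathrm{osc}_k+\epsilon),\qquad|\rho_k|\le C\big(D_k|p_k|+\mathrm{osc}_k+\epsilon+|y_{k+1}-y_k|\big).
$$

Put $V_k=|x_k|^2+|e_k|^2$. By (9) and (10), $\|\rho\|+\|\rho'\|\le C\kappa^{1/4}+Ch\|\sqrt V\|$.

The function $G$ is Lipschitz and bounded below, and $P_{kh}$ is bounded. We can therefore choose first $\Lambda_1$ and then $\Lambda_2$ so large that

$$
2x_k\cdot\alpha_k+2e_k\cdot(\Lambda_1\alpha_k-\Lambda_2e_k)\le-3V_k.
$$

Expanding the squares, for small $h$ we obtain

$$
V_{k+1}\le(1-2h)V_k+2e_k\cdot\omega_k+C|\omega_k|^2+Ch(|\rho_k|^2+|\rho_k'|^2).
$$

Sum this inequality, and use (9) and $V_0\le C\kappa^2$. For small $\kappa$,

$$
V_n+\|x\|^2+\|y\|^2\le C\kappa^{1/2}.
$$

In particular $p_n$ is bounded. Comparing the two thermostat equations now gives

$$
|\xi_n-\Xi_{nh}|\le C\kappa+C(\|y\|+\|\mathrm{osc}\|)(\|Y\|+\|y\|+\|\mathrm{osc}\|)\le C\kappa^{1/4}.
$$

Thus $|z_n^+-Z_{nh}|\le C\kappa^{1/4}\le\varrho$, and the same bounds hold at all earlier indices. Finally, since $h^{-1}(a_k^2-1)=-\xi_k+O(h)$,

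$$
|w_k|\le C\Big(|x_k|+|y_k|+\epsilon+(h+|\xi_k-\Xi_{kh}|+D_k)Y_k+D_k^2\Big).
$$

Hence $\|w\|\le C\kappa^{1/4}$. If there is no restart at $n$, then also $|w_n|\le C$. So $\sum_{k\le n}|\chi_k|^2\le C\kappa^{1/2}\beta<\kappa^{1/4}\beta$, and the shift stays on. This closes the induction.

**The likelihood ratio.** Under either measure, $\log(d\mathbb Q/d\mathbb P)$ is a conditionally Gaussian martingale with bracket at most $\kappa^{1/4}\beta$, plus a term of size at most $\kappa^{1/4}\beta/2$. For small $\kappa$, its modulus exceeds $\varrho\beta$ with probability at most $e^{-(M+2)\beta}$.

It follows that the good event fails with $\mathbb Q$-probability at most $Ce^{-(M+1)\beta}$. Let $\Omega$ be the intersection of the good event with the likelihood bound. ∎

## D Transitions between Critical Points

Fix a small $\delta>0$. In this section the run is $\kappa$-admissible, $\beta\ge1/\kappa$, and $\beta_k\in[\beta,\beta+1]$ for all future $k$. The conclusions also apply inside any finite window with this property, since we may continue the run beyond the window at constant temperature with exact gradients. All estimates are conditional on an arbitrary history.

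We write $A\lesssim B$ for $A\le e^{C_0\delta\beta}B$, where $C_0$ depends only on $|\mathcal C|$. For small $\kappa$, this notation absorbs constants and powers of $\beta$. In the final statements we replace $\delta$ by a small multiple of itself.

Put $m=\lceil1/h\rceil$ and $\Delta=mh\in[1,2]$. The multiples of $m$ are *grid times*, and each interval $(jm,(j+1)m]$ is an *epoch*. A *visit to $c$* is a grid time at which the state is in $B_c=B(\hat c,r)$. The run *reaches level $a$* at iteration $k$ if $H(z_k^+)\ge a$. A restart reaches level $E_R$. For a nonempty proper subset $A\subset\mathcal C$, put $\Phi(A)=\min_{b\in A,c\notin A}\Phi(b,c)$.

**Lemma 7.** *There are $r,T,\kappa>0$ such that the balls $B_c$ are disjoint, $|H-U(c)|\le\delta$ on $B_c$, and the following hold with $J=\lceil T\beta\rceil$.*

*(i) From a state $z$, the probability of reaching level $a\le E_R$ within $2Jm$ iterations is $\lesssim e^{-\beta(a-H(z))}$.*

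*(ii) From any state at a grid time, the probability that the next $J$ epochs contain neither a visit nor a restart is at most $e^{-\beta E_R}$.*

*(iii) For each nonempty proper $A\subset\mathcal C$ there are $b\in A$ and $c\notin A$, independent of the history, such that a visit to $b$ is followed within $3J$ epochs by a visit to $c$ with probability $\gtrsim e^{-\beta(\Phi(A)-U(b))}$.*

**Proof.** Choose $r$ so small that the conditions on the balls hold and $Cr\le\delta$ in Lemma 6(d). Put $M=E_R+\max_{\mathbb B}H+2$, and take $T$ from Lemma 6(c) with radius $r/2$. For $z\in\mathbb B$,

$$
\mu(B(z,\epsilon))\ge c_0\epsilon^{3d}e^{-\beta H(z)}.\tag{11}
$$

For (i) and (ii), apply Lemma 2 with horizon $8T$ and small $\varrho$ to each $Z_0\in B(z,\epsilon)$. On $\Omega$, the event in (i) forces $H(Z)$ to reach $a-\delta$ before $\tau$. On $\Omega$, the event in (ii) forces the event in Lemma 6(c). Average over $Z_0$ with respect to $\mu$, and use (11) and Lemma 6(b),(c).

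For (iii), take a path from $A$ to its complement on which $U\le\Phi(A)+\delta$. Choose points $w_0,\dots,w_l$ of the form $(\theta,0,\gamma)$ along it, including its endpoints, with consecutive distances at most $\epsilon$. By (11), Lemma 6(b),(c) and the pigeonhole principle, there are $c_i\in\mathcal C$ and $j_i\le J$ such that

$$
\mathbb P_\mu\Big(Z_0\in B(w_i,\epsilon),\ Z_{j_i\Delta}\in B(\hat c_i,r/2),\ \sup_{t\le j_i\Delta}H(Z_t)<E_1\Big)\ge\frac{\mu(B(w_i,\epsilon))}{2J|\mathcal C|}.\tag{12}
$$

At the two endpoints we take $j_i=0$ and $\hat c_i=w_i$. Hence for some $i$ we have $b:=c_i\in A$ and $c:=c_{i+1}\notin A$. This gives three moves for the diffusion. Each stays below level $E_1$ and lasts a fixed number, at most $J$, of epochs.

- *Ascent.* Reverse (12) at index $i$ using Lemma 1. The two balls and $H$ are invariant under $\iota$, and $\mu(B_b)\lesssim e^{-\beta U(b)}$. So from some $z'\in B_b$, the diffusion ends in $B(w_i,\epsilon)$ with probability $\gtrsim e^{-\beta(\Phi(A)-U(b))}$.
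- *Descent.* By (12) at index $i+1$, from some $z''\in B(w_{i+1},\epsilon)$ it ends in $B(\hat c,r/2)$ with probability $\gtrsim1$.
- *Positioning.* By Lemma 6(d), from any point of $B_b$ it ends within any prescribed fixed distance of $z'$ with probability $\gtrsim1$.

Lemma 2 transfers a move of probability $q$ to the algorithm with probability at least $e^{-\varrho\beta}(q-e^{-M\beta})$. For small $\varrho$, the margin $E_R-E_1$ excludes a restart during the move.

We perform the positioning, the ascent and the descent in that order, and choose the accuracies in the reverse order. For the descent take $\varrho\le\min(r/2,\delta)$, and let $\kappa_1$ be the resulting tolerance on the initial state. For the ascent take $\varrho\le\min(\kappa_1/2,\delta)$, with resulting tolerance $\kappa_2$. For the positioning take both the target radius and $\varrho$ at most $\min(\kappa_2/2,\delta)$. Once $3\epsilon\le\kappa_1/2$, each move ends within the tolerance of the next. Multiplying the conditional probabilities proves (iii). ∎

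An *excursion* consists of the iterations after one visit, up to and including the next. Let $\ell$ be its length in epochs.

By (i), a restart is unlikely to be followed by another within $2J$ epochs. Together with (ii), this shows that from any state at a grid time, a visit occurs within $3J$ epochs with probability at least $1/2$. The expected waiting time for a visit is therefore at most $CJ$ epochs. For an excursion from $c$ and $a\le E_R$, we obtain

$$
\mathbb E\big[\ell\,;\ \text{the excursion reaches level }a\big]\lesssim\min\{1,e^{-\beta(a-U(c))}\}.\tag{13}
$$

Indeed, on this event, either level $a$ is reached in the first $J$ epochs, or these epochs contain neither a visit nor a restart. Apply (i) and (ii), and then apply the waiting time bound at epoch $J$. Since $\ell\ge1$, (13) also bounds the probability of reaching level $a$.

**Lemma 8.** *For $n\ge J$, let $N_c=\mathbb E\sum_{j\ge0}e^{-j/n}\mathbf 1\{z_{jm}\in B_c\}$, so that $N_c\le2n$. For all $b,c\in\mathcal C$,*

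$$
N_be^{\beta U(b)}\lesssim N_ce^{\beta U(c)}+e^{\beta\Phi(b,c)}.\tag{14}
$$

*If $z_0\in B_c$, the last term can be omitted. That stronger bound remains true if, for a given $\mathcal D\subset\mathcal C$, visits are counted only strictly before the first visit to $\mathcal D$ with $j\ge1$.*

**Proof.** Fix a nonempty proper $A\subset\mathcal C$. Call an excursion an *exit* if it leads from $A$ to its complement, and an *entry* if it leads the other way. Give an excursion starting at $jm$ the weight $e^{-j/n}$. Exits and entries alternate, and the weights decrease. So the total weight of exits exceeds that of entries by at most $1$. There is no excess if the run starts with a visit outside $A$.

Every entry reaches level $\Phi(A)-3\delta$. To see this, note that it either contains a restart, or its positions form a polygonal path with steps $O(h)$ between the two balls. Put $f(c)=N_ce^{\beta U(c)}$. By (13), the expected weight of entries is $\lesssim e^{-\beta\Phi(A)}\max_{\mathcal C\setminus A}f$.

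In Lemma 7(iii), each successful attempt contains an exit. An exit is shared by at most $3J$ attempts, whose weights are at most $e^3$ times its own. So the expected weight of exits is $\gtrsim e^{-\beta\Phi(A)}\min_Af$. Therefore

$$
\min_Af\lesssim\max_{\mathcal C\setminus A}f+e^{\beta\Phi(A)},
$$

and the last term is absent if the run starts with a visit outside $A$.

Suppose $f(b)>f(c)$. Apply this inequality successively to the sets $A=\{f\ge v\}$, as $v$ decreases through the values of $f$ in $(f(c),f(b)]$. Each of these sets contains $b$ but not $c$, so $\Phi(A)\le\Phi(b,c)$. This proves the first two assertions.

For the stopped counts, $f$ vanishes on $\mathcal D\setminus\{c\}$, so none of these sets meets $\mathcal D$. The first exit after a counted visit to $A$ then starts at a counted visit, and the same argument applies. ∎

Taking the best $c\in\mathcal M$ in (14) gives

$$
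N_b\lesssim ne^{-\beta U(b)}+e^{\beta E_*}.\tag{15}
$$

## E Proof of Theorem 3

We first treat a block of consecutive iterations with $\beta_k\in[\beta,\beta+1]$ and $\beta\ge1/\kappa$. Condition on the history at its start and renumber it from $0$. Let $t$ be $h$ times its length. We will prove

$$
\mathbb E\Big|h\sum_k\big(U(\theta_k)-\tfrac d2\epsilon_k\big)\Big|\le C\Big(t(h^2\epsilon+\epsilon^{3/2})+e^{(E_*+C_0\delta)\beta}\Big).\tag{16}
$$

**Step 1: time away from the minimizers.** Fix a small level $u>0$, as required in Steps 2 and 3. Then take $\delta$ small compared with $u$. Let $B$ be one plus the number of epochs meeting the block in which level $u$ is reached. Use the waiting time bound for the initial stretch, and use (13) and (15) with $n=\lceil t\rceil+J$ for the excursions. This gives

$$
\mathbb EB\lesssim te^{-\beta u}+e^{\beta E_*}.\tag{17}
$$

Put $I_0=0$. For $k\ge1$, put $I_k=1$ if level $u$ has not been reached in the current epoch up to and including $k$, and $I_k=0$ otherwise. This indicator is $\mathcal F_k$-measurable. The set $\{k:I_k=1\}$ consists of at most $B$ intervals without restarts, and $h\,\#\{k:I_k=0\}\le2B$. For small $u$ and $h$, the state stays near a single $c\in\mathcal M$ on each interval.

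**Step 2: the local recursion.** Suppose $I_k=1$. Drop the index $k$, and mark the next proposal with a prime. Let $\mathbf G=\operatorname{diag}G(c)$, and put

$$
q=\mathbf G^{-1}(\theta-c),\qquad y=(q,p),\qquad\mathbf K=\mathbf G\nabla^2U(c)\mathbf G.
$$

Then $|y|+|\xi-\gamma|\le C\sqrt u$, $\mathbf G\nabla U=\mathbf Kq+O(|q|^2)$ and $2U=q\cdot\mathbf Kq+O(|q|^3)$.

Write $a=e^{-\vartheta}$. The momentum update is equivalent to

$$
\cosh\vartheta\,(p'-p)+\sinh\vartheta\,(p+p')=-hgf+\sqrt{2\gamma h\epsilon_k}\,\zeta.
$$

Here $\cosh\vartheta=1+O(h^2)$ and $\tanh\vartheta=h\xi/2+O(h^3+h^2(|p|^2+\epsilon))$. It follows that

$$
q'-q=\tfrac h2(p+p')+h\rho_1,\qquad p'-p=-\tfrac h2\xi(p+p')-h\mathbf Kq+\omega+h\rho_2,\tag{18}
$$

where

$$
\omega=\frac{\sqrt{2\gamma h\epsilon_k}\,\zeta-hG(\theta)\nu}{\cosh\vartheta},\qquad|\rho_1|+|\rho_2|\le C(h^2+\epsilon+D+|y|)(|y|+|p'|)+CD^2.
$$

The variable $\omega$ is conditionally centered and sub-Gaussian with variance proxy $Ch\epsilon$. Also $|p'-p|\le C(h|y|+|\omega|+hD^2)$. With $\Gamma=|y|+|\omega|+D+\sqrt\epsilon$, we therefore have $|y'|\le C\Gamma$ and $|\rho_1|+|\rho_2|\le C(h^2\Gamma+\Gamma^2)$.

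**Step 3: fourth moments.** By (18), $y'=y+h\mathbf Ay+(0,\omega)+h\rho$, where

$$
\mathbf A=\begin{pmatrix}0&\mathbf I\\-\mathbf K&-\gamma\mathbf I\end{pmatrix},\qquad|\rho|\le C(h+\sqrt u)|y|+C(|\omega|+D+\sqrt\epsilon).
$$

The matrix $\mathbf A$ is Hurwitz. Let $\mathbf Q\succ0$ solve $\mathbf A^\top\mathbf Q+\mathbf Q\mathbf A=-\mathbf I$, and put $V(y)=(y\cdot\mathbf Qy)^2$. Then

$$
V(y+v)\le V(y)+\nabla V(y)\cdot v+C(|y|^2|v|^2+|v|^4).
$$

For small $u$ and $h$, Young's inequality gives

$$
\mathbb E[V(y')-V(y)\mid\mathcal F_k]\le-c_0h|y|^4+Ch\big(\epsilon^2+\mathbb E[D^4\mid\mathcal F_k]\big).
$$

Multiply by $I_k$ and sum. The increments of $V$ telescope on each interval, and their total is at least $-CB$. In case (P2), use (7) on each interval together with $\mathbb E|\nu_k|^4\le C\epsilon^2$, and absorb the term with factor $h^4$. We obtain

$$
\mathbb E\,h\sum_kI_k\Gamma_k^4\le C(t\epsilon^2+\mathbb EB).\tag{19}
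$$

**Step 4: a discrete virial identity.** Put $x=q+\frac h2p$, and let $[\,\cdot\,]$ denote the increment over one step. If $\rho_1=0$, then $x=q'-\frac h2p'$, and the following identities are exact:

$$
\begin{aligned}
x\cdot(p'-p)&=[q\cdot p]-\tfrac h2(|p|^2+|p'|^2),\\
hx(p+p')&=[q^2-\tfrac{h^2}4p^2],\\
x\cdot\mathbf Kq&=q\cdot\mathbf Kq+\tfrac14\big[(q-\tfrac h2p)\cdot\mathbf K(q-\tfrac h2p)\big].
\end{aligned}
$$

The thermostat update gives $\frac h2(|p|^2+|p'|^2)=[\sum_i\xi_i]+hd\epsilon_k$. Define

$$
\Psi(z)=q\cdot p+\tfrac12\,\xi\cdot\big(q^2-\tfrac{h^2}4p^2\big)+\tfrac h4(q-\tfrac h2p)\cdot\mathbf K(q-\tfrac h2p)-\sum_i\xi_i.
$$

Take the inner product of the second equation in (18) with $x$. The terms $\rho_1,\rho_2$ contribute $O(h\Gamma(|\rho_1|+|\rho_2|))$. The change of $\xi$ in the second term of $\Psi$ contributes $O(h\Gamma^4)$. Hence

$$
\Psi(z')-\Psi(z)=h\big(d\epsilon_k-2U(\theta)\big)+x\cdot\omega+O\big(h(h^2\Gamma^2+\Gamma^3+\Gamma^4)\big).\tag{20}
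$$

Multiply (20) by $I_k$ and sum. There are three contributions to estimate.

- Since $|\Psi(z')|\le C(1+|\omega|^4)$, the telescoped left side has expected modulus at most $C(\mathbb EB+t\epsilon^2)$.
- Since $\Gamma\ge\sqrt\epsilon$, the martingale $\sum I_kx_k\cdot\omega_k$ has second moment at most $C\,\mathbb E\,h\sum I_k\Gamma_k^4$. By (19) and $B\ge1$, its expected modulus is at most $C(t\epsilon^2+\mathbb EB)$.
- Again by $\Gamma\ge\sqrt\epsilon$ and (19), the remainder contributes at most $C(h^2/\epsilon+\epsilon^{-1/2})(t\epsilon^2+\mathbb EB)$.

The iterations with $I_k=0$ add at most $C\,\mathbb EB$, because $U$ is bounded on $\mathbb B$. So the left side of (16) is at most $Ct(h^2\epsilon+\epsilon^{3/2})+C\beta\,\mathbb EB$. Now (17) proves (16).

**Step 5: general schedules and tails.** Divide the iterations into blocks according to the value of $\lfloor\beta_k\rfloor$. If $\lfloor\beta_k\rfloor<1/\kappa$, then $|U(\theta_k)-\frac d2\epsilon_k|\le C\epsilon_k^{3/2}$ by boundedness. On the other blocks apply (16), and sum its exponential terms as a geometric series.

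Put $S_k=\sum_{i\le k}(U(\theta_i)-\frac d2\epsilon_i)$. Since (16) holds after any history, after renaming $\delta$ we obtain

$$
\mathbb E\big[|S_L-S_k|\mid\mathcal F_k\big]\le A:=CL\mathcal R_L\qquad(0\le k\le L).
$$

This extends to stopping times. Enlarging $C$, we also have $|S_k-S_{k-1}|\le A$.

Let $\tau_0=0$, and let $\tau_{j+1}$ be the first $k\in(\tau_j,L]$ with $|S_k-S_{\tau_j}|\ge4A$, or $\infty$ if there is none. On $\{\tau_j\le L\}$, the triangle inequality through $S_L$ gives

$$
\mathbb E\big[|S_{\tau_{j+1}\wedge L}-S_{\tau_j}|\mid\mathcal F_{\tau_j}\big]\le2A.
$$

Markov's inequality and induction give $\mathbb P(\tau_j\le L)\le2^{-j}$. If $\tau_j=\infty$, then $|S_L|\le5Aj$. This is the tail bound.

Integrating it gives $\mathbb E(\hat U-\frac d2\bar\epsilon_L)^2\le C\mathcal R_L^2$. The bias and MSE bounds follow by Jensen's and Minkowski's inequalities. ∎

## F Proof of Proposition 4

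Let $\mathcal W$ be the component of $\{U<U(c)+E_*\}$ that contains $c$. We claim that $U\ge U(c)$ on $\mathcal W$. Otherwise $\mathcal W$ contains a critical point $b$ with $U(b)<U(c)$. By the definition of $E_*$, the point $b$ is joined to $\mathcal M$ by a path strictly below $U(c)+E_*$. The same is then true of $c$, which contradicts the choice of $c$.

Put $a=U(c)+E_*-\delta$, with $\delta$ small. Accepted steps have length $O(h)$, so the run stays in $\mathcal W$ until it reaches level $a$.

Take $n=\lceil Lh\rceil+J$. The run starts in $B_c$, so Lemma 8 gives $N_be^{\beta U(b)}\lesssim ne^{\beta U(c)}$ for all $b$. By (13), the probability of reaching level $a$ within $n$ epochs is

$$
\lesssim\sum_bN_be^{-\beta(a-U(b))}\lesssim(1+Lh)e^{-\beta E_*}.\qquad∎
$$

## G Proof of Corollary 5

**Proof of (a).** For this schedule, $\beta_L\bar\epsilon_L\to1$ and $\beta_L\mathcal R_L\to h^2$. Theorem 3 gives the mean square statement.

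Write $\hat U_L$ for the average over $L$ iterations. Then $\mathbb E\hat U_{2^i}^2=O(i^{-2})$, which is summable. Since $0\le\hat U_L\le2\hat U_{2^{i+1}}$ for $2^i\le L\le2^{i+1}$, almost sure convergence follows.

**Proof of (b).** We may assume that $\beta_L$ is large. Put $\beta=\beta_L-1$. The window of iterations $k\le L$ with $\beta_k\ge\beta$ contains at least $c_0e^{E\beta}$ epochs. We apply Section D in this window.

By (15) and the waiting time bound, the expected number of epochs before a visit to $\mathcal M$, truncated at $n$, is

$$
\lesssim n\sum_{b\notin\mathcal M}e^{-\beta U(b)}+e^{\beta E_*}.
$$

For small $\delta$, this is at most $n/2$ for some $n\lesssim e^{\beta E_*}$. Repeat the resulting Markov bound $O(\beta)$ times. We find $n_*\lesssim e^{\beta E_*}$ such that any $n_*$ consecutive grid times contain no visit to $\mathcal M$ with probability at most $e^{-\beta E_R}$. Since $E>E_*$, the window contains more than $|\mathcal C|n_*$ epochs.

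Put $\mathcal D_u=\{c\in\mathcal C:U(c)<u\}$. We show, by induction on $|\mathcal D_u|$, that

$$
\mathbb P(H(z_k^+)\ge u)\lesssim e^{-\beta u}\tag{21}
$$

whenever $u\le E_R$ and $k$ lies at least $|\mathcal D_u|n_*$ epochs into the window. If $\mathcal D_u$ is empty, then $u\le0$ and (21) is trivial. Otherwise $\mathcal M\subset\mathcal D_u$.

Start from a visit to $c\in\mathcal D_u$, and let $\ell'$ be the number of epochs until the next visit to $\mathcal D_u$. In the stopped version of Lemma 8 we have $N_c=1$. Letting $n\to\infty$, the expected number of intermediate visits is $\lesssim e^{-\beta(u-U(c))}$. Each of them starts an excursion of expected length at most $CJ$.

If level $u$ is reached during these $\ell'$ epochs, the first excursion either reaches it or ends outside $\mathcal D_u$. In both cases the first excursion reaches level $u-\delta$. By (13),

$$
\mathbb E[\ell'\,;\ \text{level }u\text{ is reached within }\ell'\text{ epochs}]\lesssim e^{-\beta(u-U(c))}.\tag{22}
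$$

Now decompose the event in (21) according to the last visit to $\mathcal D_u$ strictly before $k$. If this visit is at the $i$th grid time before $k$, then $\ell'\ge i$. By (22) and Markov's inequality, the conditional probability of the remaining event is $\lesssim i^{-1}e^{-\beta(u-U(c))}$.

A visit to $c$ reaches level $U(c)-\delta$. For $i\le n_*$, the induction hypothesis shows that such a visit has probability $\lesssim e^{-\beta U(c)}$. Therefore

$$
\mathbb P(H(z_k^+)\ge u)\lesssim e^{-\beta E_R}+e^{-\beta u}\sum_{i\le n_*}\frac1i\lesssim e^{-\beta u}.
$$

This proves (21). Since $U(\theta_L)\le H(z_L^+)$, part (b) follows.

**Proof of (c).** We may assume that $t_0$ is large. Count grid times from the initial state, and let $\beta$ be the inverse temperature at the $j$th of them. Then $e^{E\beta}\ge t_0+j$, and the schedule rises by less than one during the next $2J$ epochs. So Lemma 7(i),(ii) applies at each grid time.

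Consider the last visit before the first restart, or the initial time if there is no such visit. At that time $H\le E_0+\delta$. The next $J$ epochs either contain a restart, or contain neither a restart nor a visit. For each fixed $j$ and small $\delta$, this has probability at most $2e^{-\beta(E_R-E_0-C_0\delta)}\le2(t_0+j)^{-2}$. Summing over $j\ge0$ gives $C/t_0$. ∎
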